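# How far asymptotic independence can be prescribed and verified in Gaussian copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Fasen-Hartmann introduced mutual and $k$-wise asymptotic independence and showed that Gaussian copulas separate these notions. We give three sharp results for $d$-dimensional Gaussian copulas with positive-definite correlation matrix. First, the largest number of subvectors for which mutual asymptotic independence can be prescribed freely is of order $d^3$. Second, for a rational correlation matrix, let $k^*$ be the largest $k$ for which $k$-wise asymptotic independence holds. For fixed rational $a,b\in(0,1)$, distinguishing $k^*<d^a$ from $k^*\ge d-d^b$ takes polynomial time if $a+b\le1$ and is NP-hard if $a+b>1$. Third, if a fixed set of background components is always conditioned on, every $0$–$1$ pattern of limiting conditional tail probabilities on the subsets of $n$ risks occurs. The dimension needed in the worst case is of order $2^{n/3}$. Our constructions use nearly singular correlation matrices.

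## 1. Introduction

Two identically distributed random variables are *asymptotically independent* if
$$\mathbb P(Z_1>t\mid Z_2>t)\to0,\qquad t\to\infty .$$
By Sibuya [18], every non-degenerate bivariate normal law with equal margins has this property. In higher dimensions, several large components may still force a further one to be large. Das and Fasen-Hartmann [7] formalized the absence of this effect as *mutual asymptotic independence*, and its absence in all groups of at most $k$ components as *$k$-wise asymptotic independence*.

For a Gaussian copula with positive-definite correlation matrix $\Sigma\in\mathbb R^{d\times d}$, they proved that mutual asymptotic independence is equivalent to
$$\Sigma_S^{-1}\mathbf 1>\mathbf 0\quad\text{for all non-empty }S\subseteq\{1,\dots,d\}.\tag{1.1}$$
They also constructed $k$-wise asymptotically independent Gaussian copulas in which one chosen group of $k$ components forces a chosen further component to be large [7, Theorem 4.4]. This raises two questions. For how many groups can the tail behavior be chosen simultaneously? And how far can the enumeration of subsets in (1.1) be shortened?

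We obtain the following answers.

1. The largest family of subvectors on which mutual asymptotic independence can be prescribed arbitrarily has between $\lfloor(d-3)/8\rfloor^3$ and $d^3$ members, although $\Sigma$ has only $d(d-1)/2$ parameters (Theorem 2.6).
2. For rational $\Sigma$, let $k^*$ be the largest order of asymptotic independence. For fixed rational $a,b\in(0,1)$, the alternatives $k^*<d^a$ and $k^*\ge d-d^b$ can be distinguished in polynomial time if $a+b\le1$. Distinguishing them is NP-hard if $a+b>1$ (Theorem 3.1).
3. Given a background set that is always conditioned on, the limiting conditional tail probability of one risk can be any $0$–$1$ function of which of $n$ other risks are large. The dimension needed for all such functions lies between $2^{n/3}$ and $15\cdot2^{n/3}$ (Theorem 4.2).

All three rest on one construction, which encodes an arbitrary integer linear recursion in the tail of a nearly singular Gaussian copula.

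The quadratic program governing Gaussian tails was studied by Hashorva and Hüsler [12]. Condition (1.1) also appears in linear complementarity, where it says that $\mathbf 1$ is an *$n$-step vector*; see Pang and Chandrasekaran [17] and Morris and Lawrence [15]. Our fast test for (1.1) is a special case of their theory. Foniok et al. [9] showed that complementarity problems with a P-matrix generate $2^{\Theta(d^3)}$ sign patterns. Such a count limits how many statements can be prescribed, but it does not show that $d^3$ is attained. For that we adapt bit extraction from neural network theory [4, 5]. The link between such networks and triangular, non-symmetric complementarity problems appears in [2].

The closest hardness results we know for conditions on all small submatrices concern the restricted isometry property [3, 21]. Our reduction passes through minimum satisfying assignments of monotone circuits [1, 6, 8]. It borrows the use of dispersers from Umans [19] and of perfect hashing from Marx [14].

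Sections 2 and 3 treat mutual and $k$-wise asymptotic independence. Section 4 turns to measures of risk contagion, and Section 5 concludes. The proofs are collected in the Appendix.

### Notations

Let $\mathbb I_d=\{1,\dots,d\}$ and $x_+=\max(x,0)$. Vector inequalities are componentwise. Throughout, $\Sigma$ is a positive-definite correlation matrix, $\boldsymbol X\sim N(\mathbf 0,\Sigma)$, and $\boldsymbol Z$ has continuous margins and the Gaussian copula of $\boldsymbol X$. Subvectors and submatrices are written $\boldsymbol Z_S$, $\Sigma_S$ and $\Sigma_{ST}$, and $\widehat C_S$ is the survival copula of $\boldsymbol Z_S$.

A non-empty set $S$ is *positive* if $\Sigma_S^{-1}\mathbf 1>\mathbf 0$. For non-empty $J$ and $i\notin J$, put
$$\mu_i(J)=\mathbb E[X_i\mid \boldsymbol X_J=\mathbf 1]=\Sigma_{iJ}\Sigma_J^{-1}\mathbf 1 .$$
Block inversion gives
$$\big(\Sigma_{J\cup\{i\}}^{-1}\mathbf 1\big)_i=\frac{1-\mu_i(J)}{\operatorname{Var}(X_i\mid \boldsymbol X_J)}.\tag{1.2}$$
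In algorithmic statements, $\Sigma$ has rational entries written in binary.

## 2. Mutual asymptotic independence

We recall the notions and the Gaussian criterion of [7].

**Definition 2.1.** The vector $\boldsymbol Z$ is *$k$-wise asymptotically independent* if
$$\lim_{u\downarrow0}\frac{\widehat C_S(u,\dots,u)}{\widehat C_{S\setminus\{\ell\}}(u,\dots,u)}=0$$
whenever $2\le|S|\le k$ and $\ell\in S$. For $k=d$ it is *mutually asymptotically independent*.

**Theorem 2.2** ([7, Theorem 3.9]). *A subvector $\boldsymbol Z_T$ is mutually asymptotically independent if and only if every non-empty $S\subseteq T$ is positive.*

These exponentially many conditions can be replaced by $d$ regressions. This is the description of $n$-step vectors in [15, 17], specialized to correlation matrices. We include a short direct proof.

**Proposition 2.3.** *For $i\in\mathbb I_d$, let $\beta^{(i)}$ minimize $\operatorname{Var}(X_i-\sum_{j\ne i}\beta_jX_j)$ over $\beta\ge\mathbf 0$. Then $\boldsymbol Z$ is mutually asymptotically independent if and only if $\sum_{j\neq i}\beta^{(i)}_j<1$ for every $i$. In particular, this property can be decided in polynomial time.*

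### 2.1. Examples from linear recursions

A *recursion of length $m$* consists of integers $c_j$ for $j\in\mathbb I_m$ and $w_{jl}$ for $1\le l<j\le m$. For each $J\subseteq\mathbb I_m$ it defines
$$x_j^J=c_j+\sum_{l\in J,\ l<j}w_{jl}\,x_l^J,\qquad j\in\mathbb I_m .$$
A single Gaussian copula reproduces the non-zero signs of all these numbers.

**Proposition 2.4.** *Given a recursion of length $m$ and an integer $q\ge2$, there is a positive-definite correlation matrix $\Sigma$, indexed by a disjoint union $A\cup\mathbb I_m$ with $|A|=q$, such that the following holds. Let $S=A'\cup J$, where $A'\subseteq A$, $J\subseteq\mathbb I_m$ and $|S|\ge2$.*

*(a) If $A'\ne A$, or if $x_j^J>0$ for all $j\in J$, then $S$ is positive.*

*(b) Let $j\in J$. If $A'\neq A$ or $x_j^J>0$, then $\mu_j(S\setminus\{j\})\le1/2$. If $A'=A$ and $x_j^J<0$, then $\mu_j(S\setminus\{j\})\ge2$, and $S$ is not positive.*

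*The off-diagonal entries of $\Sigma$ are rational and at most $1/(q-1)$ in absolute value. They are computable in time polynomial in $q$ and the binary size of the recursion.*

**Example 2.5** (No condition with $|S|\ge3$ is redundant). Take $q=2$ and $J_0\subseteq\mathbb I_{m-1}$. Let $x_j^J=1$ for $j<m$, and
$$x_m^J=2\,|(J\setminus\{m\})\,\triangle\,J_0|-1 .$$
This is a recursion with $w_{ml}=\pm2$. The only set that is not positive is $A\cup J_0\cup\{m\}$. Hence no set with at least three elements can be deleted from (1.1). Proposition 2.3 succeeds because its regressions select the sets to be checked according to $\Sigma$.

### 2.2. Prescribing mutual asymptotic independence

Call a family $\mathcal S$ of subsets of $\mathbb I_d$ *free* if, for every $\mathcal S'\subseteq\mathcal S$, there is a $\Sigma$ such that for all $S\in\mathcal S$,
$$\boldsymbol Z_S\text{ is mutually asymptotically independent}\iff S\in\mathcal S'.$$

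**Theorem 2.6.** *For $d\ge3$, the largest size $V(d)$ of a free family satisfies*
$$\Big\lfloor\frac{d-3}{8}\Big\rfloor^3\le V(d)\le d^3 .$$

## 3. $k$-wise asymptotic independence

Let $k^*=k^*(\Sigma)$ be the largest $k\le d$ for which $\boldsymbol Z$ is $k$-wise asymptotically independent. By Theorem 2.2, either $k^*=d$, or $k^*+1$ is the size of the smallest set that is not positive.

Proposition 2.3 decides whether $k^*=d$. Applied to subvectors, it also decides $j$-wise and $(d-j)$-wise asymptotic independence in polynomial time for fixed $j$. Between these extremes there is a sharp threshold.

**Theorem 3.1.** *Fix rational $a,b\in(0,1)$. Consider the problem of distinguishing*
$$k^*(\Sigma)<d^a\qquad\text{from}\qquad k^*(\Sigma)\ge d-d^b,$$
*where $d$ is large enough for these alternatives to be disjoint.*

*(a) If $a+b\le1$, the problem can be solved in polynomial time.*

*(b) If $a+b>1$, it is NP-hard. For each fixed $\delta>0$, this remains true when $|\Sigma_{ij}|\le\delta$ for all $i\ne j$.*

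**Corollary 3.2.** *Fix a rational $\varepsilon\in(0,1)$. Deciding $\lfloor\varepsilon d\rfloor$-wise asymptotic independence of a Gaussian copula is coNP-complete, and so is deciding $\lfloor d^\varepsilon\rfloor$-wise asymptotic independence. It is NP-hard to compute a number between $k^*$ and $d^{1-\varepsilon}k^*$.*

### 3.1. Examples from systems of rules

The examples behind Theorem 3.1(b) reproduce the logic of an arbitrary fault tree.

**Definition 3.3.** A *rule system* consists of a finite linearly ordered set of *atoms*, a *goal* atom, and finitely many *rules*. A rule $v\Leftarrow U$ has an atom $v$ as its *head* and a set $U$ of later atoms as its *body*. It derives $v$ once all atoms of $U$ have been derived. A rule with empty body is a *fact*. A *proof* is a set of rules that suffices to derive the goal.

**Theorem 3.4.** *Given a system of $N$ rules and $q\ge2$, one can construct a matrix $\Sigma$ of dimension $d=N+q+1$, with $|\Sigma_{ij}|\le1/(q-1)$ for $i\ne j$, in time polynomial in $q$ and the size of the system. Its indices are the index $1$, a set $A$ of size $q$, and the rules. It has the following properties.*

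*(a) $\boldsymbol Z_S$ fails to be mutually asymptotically independent if and only if $S$ contains $\{1\}\cup A$ and a proof.*

*(b) Let $J\neq\emptyset$ and $1\notin J$. Then $\mu_1(J)\ge2$ if $J$ is the union of $A$ and an inclusion-minimal proof. Moreover, $\mu_1(J)\le1/2$ if $J$ does not contain both $A$ and a proof.*

*In particular, $k^*=\min(d,q+\pi)$, where $\pi\le\infty$ is the smallest size of a proof.*

**Example 3.5.** Let $\mathcal D$ be any family of subsets of $\mathbb I_n$ that is closed under taking subsets. Use the facts $v_i\Leftarrow\emptyset$ for $i\in\mathbb I_n$, and for each $J\notin\mathcal D$ a rule deriving the goal from $\{v_i:i\in J\}$. Let $B$ consist of all indices other than these $n$ facts. Then the subvector formed by $B$ and the facts in $J$ is mutually asymptotically independent exactly when $J\in\mathcal D$.

## 4. Implications for risk management

For a non-empty $J\subseteq\mathbb I_d\setminus\{1\}$, let $E_\gamma(J)$ be the event that $Z_j>\mathrm{VaR}_\gamma(Z_j)$ for all $j\in J$, where $\mathrm{VaR}_\gamma$ is the $(1-\gamma)$-quantile. The contagion measures studied in [7, Section 5] are
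$$\mathrm{CTP}_\gamma(\boldsymbol Z_{1|J})=\mathbb P\big(Z_1>\mathrm{VaR}_\gamma(Z_1)\mid E_\gamma(J)\big),$$
$$\mathrm{CoVaR}_{\gamma_1,\gamma}(\boldsymbol Z_{1|J})=\inf\{z\ge0:\mathbb P(Z_1>z\mid E_\gamma(J))\le\gamma_1\}.$$
When discussing CoVaR we fix $\gamma_1\in(0,1)$ and assume, as in [7], that $Z_1$ is Pareto distributed. Put
$$\chi(J)=\lim_{\gamma\downarrow0}\mathrm{CTP}_\gamma(\boldsymbol Z_{1|J}),\qquad \zeta(J)=\lim_{\gamma\downarrow0}\frac{\log\mathrm{CoVaR}_{\gamma_1,\gamma}(\boldsymbol Z_{1|J})}{\log\mathrm{VaR}_\gamma(Z_1)} .$$
The standard theory of Gaussian tails identifies both limits.

**Proposition 4.1.** *There is a unique positive set $I_J\subseteq J$ with $\mu_j(I_J)\ge1$ for all $j\in J\setminus I_J$. Let $\mu=\mu_1(I_J)$. Then both limits exist and $\zeta(J)=\mu_+^2$. Moreover, $\chi(J)=0$ if and only if $\mu<1$, and $\chi(J)=1$ if $\mu>1$.*

The worst-case results [7, Theorems 5.1 and 5.4] treat one conditioning set at a time. We now prescribe $2^n$ of them at once. For $d\ge n+2$, regard $Z_2,\dots,Z_{n+1}$ as scenario variables and $B=\{n+2,\dots,d\}$ as a background that is always under stress. Let $d(n)$ be the least $d$ such that, for every $\{0,1\}$-valued function $F$ on the subsets of $\{2,\dots,n+1\}$, some $\Sigma\in\mathbb R^{d\times d}$ satisfies
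$$\chi(J\cup B)=F(J)\qquad\text{for all }J\subseteq\{2,\dots,n+1\}.$$
No monotonicity of $F$ is required.

**Theorem 4.2.** *For every $n\ge1$,*
$$2^{n/3}\le d(n)\le15\cdot2^{n/3}.$$
*The copulas giving the upper bound also satisfy $\zeta(J\cup B)\ge4$ when $F(J)=1$, and $\zeta(J\cup B)\le1/4$ when $F(J)=0$.*

A reverse stress test asks for a small group of risks that makes $Z_1$ large. Even a very coarse version of this task is hard.

**Theorem 4.3.** *Fix rational $a,b\in(0,1)$ with $a+b>1$, and $\delta>0$. For Gaussian copulas with $|\Sigma_{ij}|\le\delta$ for $i\ne j$, it is NP-hard to distinguish the following cases, where $J$ ranges over the non-empty subsets of $\mathbb I_d\setminus\{1\}$.*

*(a) Some $J$ with $|J|<d^a$ has $\chi(J)=1$ and $\zeta(J)\ge4$.*

*(b) Every $J$ with $|J|<d-d^b$ has $\chi(J)=0$ and $\zeta(J)\le1/4$.*

Thus the difficulty does not come from borderline cases. Up to $o(1)$ in the exponent, CoVaR is at least the fourth power of VaR in one case and at most its fourth root in the other.

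## 5. Conclusion

In a Gaussian copula, order $d^3$ statements of mutual asymptotic independence can be prescribed freely, and no more. Mutual asymptotic independence can be verified by $d$ regressions. Unless P = NP, the weaker $k$-wise notion has no polynomial-time test for general $k$, and the two alternatives of Theorem 3.1 can be separated efficiently exactly when $a+b\le1$.

Our matrices have an extremely small eigenvalue and entries with many digits. We make no claim that the constructions or the hardness persist under a bound on the condition number.

## Appendix A. Proofs of Section 2

**Proof of Proposition 2.3.** Suppose all non-empty sets are positive. If $\beta^{(i)}$ has non-empty support $J$, the normal equations give $\beta^{(i)}_J=\Sigma_J^{-1}\Sigma_{Ji}$. Its sum is $\mu_i(J)$, which is less than $1$ by (1.2).

Conversely, let $Y$ have unit diagonal and entries $Y_{ij}=-\beta^{(i)}_j$ for $j\neq i$, and assume $Y\mathbf 1>\mathbf 0$. The optimality conditions give $(Y\Sigma)_{ij}\le0$ for $j\ne i$. Hence both $Y$ and $Y(\Sigma+tI)$ have non-positive off-diagonal entries for all $t\ge0$.

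Fix $S\neq\emptyset$. Let $z(t)$ equal $(\Sigma_S+tI)^{-1}\mathbf 1$ on $S$ and zero elsewhere. Put $y(t)=\mathbf 1-(\Sigma+tI)z(t)$, which vanishes on $S$. Then
$$Yy(t)+Y(\Sigma+tI)z(t)=Y\mathbf 1>\mathbf 0.\tag{A.1}$$
For large $t$, we have $z(t)>0$ on $S$ and $y(t)>0$ off $S$. If this fails for some $t\ge0$, take the largest such $t$. By continuity $z(t),y(t)\ge\mathbf 0$, and $z_i(t)=y_i(t)=0$ for some $i$. The $i$th coordinate on the left of (A.1) is then non-positive, a contradiction. Taking $t=0$ shows that $S$ is positive.

Finally, rational convex quadratic programs can be solved exactly in polynomial time [13]. ∎

**Proof of Proposition 2.4.** Let $R$ be the maximum of $2$ and all $|c_j|$, $|w_{jl}|$. Put
$$W=4q(mR)^m,\qquad\tau=W^{-5},\qquad\theta=\tau^{3m+2},\qquad\varrho=\frac{1-q\theta}{q-1}.$$
Let $D=\operatorname{diag}(\tau^{j-m-1})_{j\le m}$ and $u=\mathbf 1-Dc$. Let $G$ be symmetric with unit diagonal and $G_{jl}=-\tau^{j-l}w_{jl}$ for $l<j$. Define
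$$\Sigma=\begin{pmatrix}(1+\varrho)I_q-\varrho\mathbf 1\mathbf 1^\top&\theta\,\mathbf 1u^\top\\ \theta\,u\mathbf 1^\top&G\end{pmatrix}.$$
Write $\|\cdot\|$ for the maximum norm and its induced matrix norm. We have
$$\|u\|_1\le W\tau^{-m},\quad\|G-I\|\le W\tau/8,\quad q\theta\|u\|_1\le\tau,\quad\theta\tau^{-m}\|u\|_1^2\le\tau.\tag{A.2}$$
The claims about the size and computability of the entries follow.

The block $\Sigma_A$ has eigenvalues $q\theta$ and $1+\varrho$, with $\Sigma_A\mathbf 1=q\theta\mathbf 1$. Its Schur complement is $G'=G-\theta uu^\top$, and $\|G'-I\|\le W\tau\le1/4$. Hence $\Sigma$ is positive definite. For $j\in J$, conditioning on all other coordinates gives
$$\operatorname{Var}(X_j\mid\boldsymbol X_{S\setminus\{j\}})\ge1/(G'^{-1})_{jj}\ge3/4.\tag{A.3}$$
We also use the following consequence of the Neumann series. If $\|P^{-1}\|\le W$, $\|E\|\le W\tau$ and $\|y\|\le R$, then
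$$\|(P+E)^{-1}y-P^{-1}y\|\le2W^3\tau R\le1/4.\tag{A.4}$$
Put $z=\Sigma_S^{-1}\mathbf 1$.

*Case $A'\ne A$.* Let $P$ be block diagonal with blocks $\Sigma_{A'}$ and $I_{|J|}$. The matrix $I-P$ is non-negative, with row sums at most $(q-2)/(q-1)$. Thus $\|P^{-1}\|\le q-1$ and $P^{-1}\mathbf 1\ge\mathbf 1$. By (A.2), $\|\Sigma_S-P\|\le W\tau$. So (A.4) gives $z\ge\frac34\mathbf 1$.

*Case $A'=A$.* Eliminating $z_A$ gives
$$z_A=\frac{1-\theta u_J^\top z_J}{q\theta}\mathbf 1,\qquad G'_Jz_J=\mathbf 1-u_J=D_Jc_J.$$
Let $\Lambda$ be the strictly lower triangular matrix $(w_{jl})$. The $(j,l)$ entry of $D^{-1}GD$ is $-w_{jl}$ for $l<j$, and $-\tau^{2(l-j)}w_{lj}$ for $l>j$. With (A.2), this yields
$$\|D^{-1}G'D-(I-\Lambda)\|\le mR\tau^2+\tau\le W\tau .$$
Also $\|(I-\Lambda_J)^{-1}\|\le\sum_{i<m}(mR)^i\le W$, and $(I-\Lambda_J)^{-1}c_J=(x_j^J)_{j\in J}$. By (A.4),
$$|\tau^{m+1-j}z_j-x_j^J|\le1/4,\qquad j\in J.$$
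So if the integer $x_j^J$ is non-zero, then $z_j$ has the same sign and $|z_j|\ge3/(4\tau)\ge2$. Furthermore $\|z_J\|\le W^2\tau^{-m}$, whence $\theta|u_J^\top z_J|\le W^3\tau^{m+2}<1$ and $z_A>\mathbf 0$.

The two cases prove (a). Together with (1.2) and (A.3), they also prove (b). ∎

We need two auxiliary results for Theorem 2.6. The *sign pattern* of $\Sigma$ is the list of signs, in $\{-,0,+\}$, of all coordinates of all vectors $\Sigma_S^{-1}\mathbf 1$.

**Lemma A.1.** *In dimension $d\ge2$ there are at most $2^{d^3}$ sign patterns.*

**Proof.** Warren's theorem [20], in the form given in [10], states that $s\ge v$ real polynomials of degree at most $g$ in $v$ variables have at most $(8egs/v)^v$ sign patterns. Apply it to the coordinates of $\operatorname{adj}(\Sigma_S)\mathbf 1$, with $s=d2^{d-1}$, $g=d-1$ and $v=d(d-1)/2$. The bound is
$$(8e2^d)^v\le2^{(d+5)d(d-1)/2}\le2^{d^3}.\qquad∎$$

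A *network* is a finite sequence of units with integer biases $c_j$ and weights $w_{jl}$, $l<j$. Given a set $T$ of *present* units, unit $j$ has *argument* $p_j$ and *value* $y_j$ defined by
$$p_j=c_j+\sum_{l<j}w_{jl}y_l,\qquad y_j=(p_j)_+\,\mathbb 1\{j\in T\}.$$
An *input* is a unit with bias $1$ and zero weights. Its value indicates whether it is present.

**Lemma A.2.** *Let $F:\mathbb I_L^3\to\{0,1\}$. Suppose that $3L$ units of a network encode a triple $(r,s,t)$ through their values $e_i=\mathbb 1\{i=r\}$, $e'_i=\mathbb 1\{i=s\}$ and $e''_i=\mathbb 1\{i=t\}$. One can append $3L$ middle units and then $L$ final units, always present, such that for every triple:*

- *all new arguments are non-zero;*
- *the middle values depend only on $(r,s)$;*
- *the final values sum to $F(r,s,t)$.*

*No unit uses a final value.*

**Proof.** This is bit extraction, as in [4, 5]. Write $F_i=F(r,s,i)$ and $\xi(r,s)=\sum_{i=1}^LF_i2^{L+1-i}$, an even integer in $[0,2^{L+1}-2]$. For each $j\in\mathbb I_L$, append a unit with argument
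$$1+\sum_i\xi(i,j)e_i-2^{L+1}(1-e'_j).$$
This argument is odd, and it is positive exactly when $j=s$. The values therefore sum to $\rho_1=1+\xi(r,s)$.

Suppose that $\rho_i=1+\sum_{j\ge i}F_j2^{L+1-j}$ is an integer linear combination of values already constructed. Then $v_i=\rho_i-2^{L+1-i}$ is odd, and it is positive exactly when $F_i=1$. Append two units with arguments $2v_i+1$ and $2v_i$. Their values differ by $F_i$, so $\rho_{i+1}=\rho_i-2^{L+1-i}F_i$ is again such a combination.

After $L$ steps, append final units with arguments $2F_i+2e''_i-3$ for $i\in\mathbb I_L$. Their values are $F_ie''_i$. ∎

**Proof of Theorem 2.6.** By Theorem 2.2, the sign pattern determines which subvectors are mutually asymptotically independent. Hence Lemma A.1 gives $V(d)\le d^3$.

For the lower bound we may assume $d=8L+3$ with $L\ge1$, since independent components can be added. Given $F:\mathbb I_L^3\to\{0,1\}$, take three groups of $L$ inputs and append the units of Lemma A.2. The triple $(r,s,t)$ is encoded by making one input of each group present.

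*Step 1: a weighted sum that reveals $F$.* We add $L$ more units and choose positive integers $\omega_l$ such that
$$\omega_l>2\sum_{j>l}|w_{jl}|\,\omega_j\quad\text{for every unit }l.\tag{A.5}$$
Set $\omega_l=2$ on the final units. Choose $\omega_l$ on the middle units in reverse order so that (A.5) holds. The sum of $\omega_ly_l$ over the middle units is a function $\Psi(r,s)\ge0$. Let $C$ be its maximum.

For $j\in\mathbb I_L$, append a unit with $\omega=1$ and argument
$$\sum_i(C-\Psi(i,j))e_i-C(1-e'_j).$$
These units use only inputs, and their values sum to $C-\Psi(r,s)$. Finally, give all inputs a common coefficient $\omega_*$ large enough for (A.5).

Let $T=T_{rst}$ consist of the three selected inputs and all units that are not inputs. Then
$$\sum_{l\in T}\omega_ly_l=3\omega_*+C+2F(r,s,t).\tag{A.6}$$

*Step 2: the transposed recursion.* List the $8L$ units in reverse order, followed by a new index $0$. For a set $J$ of units, define a recursion in this order by
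$$x_l^J=\omega_l+\sum_{j\in J,\ j>l}w_{jl}x_j^J,\qquad x_0^J=3\omega_*+C+1-\sum_{l\in J}c_lx_l^J .$$
By (A.5) and induction, $0<x_l^J<2\omega_l$ for every unit $l$ and every $J$.

For $J\subseteq T$, multiply the first equation by $y_l$ and sum over $l\in T$. Using $\sum_{l<j}w_{jl}y_l=p_j-c_j$, we obtain
$$\sum_{l\in T}\omega_ly_l-\sum_{l\in J}c_lx_l^J=\sum_{l\in T}(p_l)_+x_l^J-\sum_{l\in J}p_lx_l^J\ge0.$$
Equality holds for $J=\{l\in T:p_l>0\}$. By (A.6),
$$\min_{J\subseteq T_{rst}}x_0^J=1-2F(r,s,t).$$

Apply Proposition 2.4 with $q=2$. The resulting matrix has dimension $8L+3$. By Theorem 2.2, the subvector indexed by $A\cup T_{rst}\cup\{0\}$ is mutually asymptotically independent exactly when $F(r,s,t)=0$. These $L^3$ index sets do not depend on $F$, so they form a free family. ∎

## Appendix B. Proofs of Section 3

**Proof of Theorem 3.4.** Number the rules $v_j\Leftarrow U_j$, $j\in\mathbb I_N$, so that their heads are in non-decreasing order. Then
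$$v_l\in U_j\ \Longrightarrow\ l>j.\tag{B.1}$$
Let $g$ be the goal, let $n_0$ be the number of atoms, and put $H=(2n_0)^N+2$.

For a set $J$ of rules, run the following process. Start with $H$ red tokens on $g$. At step $j=1,\dots,N$, add one blue token to $v_j$, and let $x_j^J\ge1$ be the number of tokens now on $v_j$. If $j\in J$, remove these tokens and put a copy of each, with its color, on every atom of $U_j$. Then
$$x_j^J=H\mathbb 1\{v_j=g\}+|\{l\le j:v_l=v_j\}|+\sum_{l\in J,\ l<j}\big(\mathbb 1\{v_j\in U_l\}-\mathbb 1\{v_j=v_l\}\big)x_l^J .$$
Let $x_{N+1}^J$ be the final number of tokens minus $H-1$, that is,
$$x_{N+1}^J=N+1+\sum_{l\in J}(|U_l|-1)x_l^J .$$
This is a recursion of polynomial binary size.

The number of red tokens on each atom is always a multiple of $H$. By induction, there are at most $(2n_0)^j$ blue tokens after step $j$, and so at most $H-2$ at the end. Hence $x_{N+1}^J\ge1$ if a red token survives, and $x_{N+1}^J\le-1$ otherwise.

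*If no red token survives, then $J$ is a proof.* We show by backward induction that every atom carrying a red token after step $j$ is derivable from $J$. This is vacuous for $j=N$. An atom that carries a red token before step $j$ either keeps it, or equals $v_j$ with $j\in J$. In the second case all atoms of $U_j$ carry red tokens after step $j$. They are derivable, and hence so is $v_j$. At time $0$, the goal carries red tokens.

*If $J$ is a minimal proof, then no red token survives.* By minimality, the goal and every body atom of a rule in $J$ are heads of rules in $J$. Red tokens are placed only on these atoms. By (B.1), each such token is removed at a later step.

Apply Proposition 2.4 and relabel so that $N+1$ becomes the index $1$. Part (b) follows from Proposition 2.4(b). Every set that is not positive contains $\{1\}\cup A$ and a proof, and the union of $\{1\}\cup A$ with a minimal proof is not positive. Theorem 2.2 now gives (a). ∎

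Next we construct the rule systems required for Theorem 3.1(b). We use the following consequence of the extractors in [11, Theorem 1.5], obtained by listing their outputs over all seeds.

**Lemma B.1** ([11]). *Fix $\alpha,\eta\in(0,1)$. For positive integers $\kappa\le\nu$ and $\rho\le(1-\alpha)\kappa$, there is a map $\Gamma$ assigning to each $y\in\{0,1\}^\nu$ a set $\Gamma(y)\subseteq\{0,1\}^\rho$. The size of $\Gamma(y)$ and the time to compute it are polynomial in $\nu$. The union of $\Gamma(y)$ over any $2^\kappa$ distinct strings has at least $(1-\eta)2^\rho$ elements.*

A *monotone circuit* has AND gates, OR gates and constants. Its size counts gates and wires. We identify an assignment to its inputs with the set of inputs equal to $1$.

**Lemma B.2.** *There is an absolute integer $c\ge1$ with the following property. Let $\varphi$ be a 3-CNF formula with $n\ge2$ variables and between $1$ and $n$ clauses. Let $M$ be a power of two with $4\le M^2\le2^{n+1}$. In time polynomial in $n$ and $M$, one can construct a monotone circuit with $M$ inputs and size at most $(nM)^c$ such that:*

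*(a) if $\varphi$ is satisfiable, it accepts some set of at most $n^c$ inputs;*

*(b) otherwise, it rejects every set of fewer than $M/2$ inputs.*

**Proof.** Regard the integers $1\le y<2^{n+1}$ as the nodes of a binary tree with root $1$, where $y$ has children $2y$ and $2y+1$. The last $n$ binary digits of a leaf form an assignment for $\varphi$.

Take $\Gamma$ from Lemma B.1 with $\alpha=\eta=1/2$, $\nu=n+1$, $2^\rho=M$ and $\kappa=2\rho$, and view each $\Gamma(y)$ as a set of inputs. Given a set $T$ of inputs, call $y$ *open* if $\Gamma(y)\subseteq T$. Call it *reachable* if all nodes on the path from the root to $y$, other than the root, are open.

Let $\operatorname{code}(y)$ list the $n+1$ binary digits of $y$ and their complements. By De Morgan's laws, every polynomial-time predicate of $y$ has an efficiently constructible monotone circuit in $\operatorname{code}(y)$.

*The circuit for one modulus.* For a modulus $p$, we build a circuit $C_p$. It has a register of $2(n+1)$ wires for each level $i\in\{0,\dots,n\}$ and each residue $r$ modulo $p$. At level $0$, the register for the residue of $1$ holds $\operatorname{code}(1)$, and the others hold zeros.

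For a residue $r$ and a wire position $s$, consider
$$\bigvee_{y'\in\{2y,2y+1\}}\Big([y'\equiv r \bmod p]\wedge\operatorname{code}(y')_s\wedge\bigwedge_{u=1}^M\big([u\notin\Gamma(y')]\vee[u\in T]\big)\Big).$$
For $y<2^n$, this has a monotone circuit of polynomial size in $(\operatorname{code}(y),T)$. Take its conjunction with the OR of all code wires, so that it returns $0$ on an all-zero register.

Wire $s$ of register $(i+1,r)$ is the OR of this circuit applied to each register of level $i$. The output of $C_p$ is the OR, over the registers of level $n$, of $\varphi$ with each literal replaced by the corresponding wire.

The required circuit is $\bigwedge_{p\le P}C_p$, where $P=nM^4+1$. Its size is polynomial in $n$ and $M$.

(a) Let $y_0,\dots,y_n$ be the path to a satisfying leaf, and put $T=\bigcup_{i\ge1}\Gamma(y_i)$. Then $|T|$ is bounded by a fixed polynomial in $n$. By induction and monotonicity, register $(i,y_i\bmod p)$ dominates $\operatorname{code}(y_i)$. So every $C_p$ accepts $T$.

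(b) Let $|T|<M/2$. By Lemma B.1, fewer than $M^2$ nodes are open. The product of their positive pairwise differences is at most $2^{nM^4}$. Since $\operatorname{lcm}(1,\dots,P)\ge2^P$ for $P\ge9$ [16], some $p\le P$ divides none of these differences.

For this $p$, the open nodes have distinct residues. By induction on $i$, register $(i,r)$ holds the code of the reachable level-$i$ node with residue $r$ if there is one, and zeros otherwise. As $\varphi$ is unsatisfiable, $C_p$ rejects $T$. ∎

**Lemma B.3.** *Fix $q\ge2$ and rational $a,b\in(0,1)$ with $a+b>1$. From a 3-CNF formula $\varphi$ one can construct in polynomial time a system of $N$ rules such that, with $d=N+q+1$,*
$$q+\pi<d^a\ \text{ if $\varphi$ is satisfiable},\qquad\pi\ge d-d^b\ \text{ otherwise}.$$

**Proof.** Choose rationals $1-a<\lambda<\lambda'<b$. With $c$ from Lemma B.2, fix an integer $h$ so large that
$$h+2c<\frac{bh}{\lambda},\qquad2c+1<\frac{ah}{\lambda},\qquad1+\frac{(1-\lambda)h}{\lambda}<\frac{ah}{\lambda}.\tag{B.2}$$
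By adding unused variables, we may assume that the number $n$ of variables is large and at least the number of clauses. Let $M$ be the least power of two with $M\ge n^{ch}$. For large $n$, Lemma B.2 applies.

*Construction.* Arrange copies of its circuit in an $M$-ary tree with $h$ layers, feeding the output of each child into an input of its parent. This gives $M^h$ bottom inputs, which we call leaves.

Make each gate and each leaf an atom, with the top output as goal. An AND gate gives one rule, and an OR gate gives one rule per incoming wire. A constant $1$ gives a fact, and a constant $0$ gives no rule. Each copy has at most $M^{2c}$ rules, so the tree has at most $M^{h+2c}$.

Put
$$\nu=\lceil(h/\lambda)\log_2M\rceil,\qquad\kappa=\lceil\lambda'\nu\rceil,\qquad\eta=2^{-h-2}.$$
Lemma B.1 with $\alpha=1-\lambda/\lambda'$ and $2^\rho=M^h$ assigns to each $y\in\{0,1\}^\nu$ a set $\Gamma(y)$ of at most $\Delta=(\log M)^{O(1)}$ leaves. Add an atom and a fact for every such $y$.

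For a leaf $v$, let $U(v)=\{y:v\in\Gamma(y)\}$. Call $v$ *heavy* if $|U(v)|>\Delta2^\nu/(\eta M^h)$. At most $\eta M^h$ leaves are heavy. Add the rule $v\Leftarrow\emptyset$ for each heavy leaf, and $v\Leftarrow U(v)$ for every other leaf.

The construction takes polynomial time. Since $M^{h/\lambda}\le2^\nu\le2M^{h/\lambda}$, the first inequality in (B.2) gives
$$d-2^\nu=O(M^{h+2c})=o(d^b).\tag{B.3}$$

*Satisfiable case.* Starting at the top, use an accepted set of at most $n^c$ inputs in each copy that is needed. This involves at most $n^{ch}\le M$ copies and at most $M$ leaves. Hence
$$\pi\le M^{2c+1}+M+\frac{M\Delta2^\nu}{\eta M^h}=o(d^a),$$
by the other two inequalities in (B.2).

*Unsatisfiable case.* By Lemma B.2(b) and induction over the layers, every proof derives at least $(M/2)^h$ leaves. Suppose a set of rules omits $2^\kappa$ of the facts indexed by $\{0,1\}^\nu$. Then for all but $\eta M^h$ leaves $v$, the set $U(v)$ contains an atom whose fact is omitted. Counting the heavy leaves as well, at most $2\eta M^h<(M/2)^h$ leaves can be derived. Thus $\pi\ge2^\nu-2^\kappa$. By (B.3) and $2^\kappa\le2d^{\lambda'}$, this is $d-o(d^b)$. ∎

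**Proof of Theorem 3.1.** (a) Put $s=\lceil d^a\rceil\le2d^a$. Bounded $d$ can be handled by enumeration, so assume $s\ge8$ and $d\ge2s$. Partition $\mathbb I_d$ into $2s$ blocks, each of size at least $d/(4s)$. For each choice of eight blocks, apply Proposition 2.3 to the complement $T$ of their union. There are $O(d^8)$ tests, and
$$|T|\le d-2d/s\le d-d^{1-a}\le d-d^b.$$
If $k^*\ge d-d^b$, every tested subvector is mutually asymptotically independent. If $k^*<d^a$, some set of size at most $s$ is not positive. It misses at least $s\ge8$ blocks, so one of the tests fails.

(b) Choose $q\ge2$ with $1/(q-1)\le\delta$. Lemma B.3 followed by Theorem 3.4 is a polynomial-time reduction from 3-SAT. ∎

**Proof of Corollary 3.2.** A set of size at most $k$ that is not positive certifies the failure of $k$-wise asymptotic independence. So both decision problems lie in coNP.

For hardness, apply Theorem 3.1(b) with $a=\varepsilon/2$ and $b=1-\varepsilon/4$. For large $d$, both $\lfloor\varepsilon d\rfloor$ and $\lfloor d^\varepsilon\rfloor$ lie between $d^a$ and $d-d^b$. Also $d^{1-\varepsilon}d^a<d-d^b$. ∎

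## Appendix C. Proofs of Section 4

**Proof of Proposition 4.1.** Let $Q(x)=x^\top\Sigma_{J\cup\{1\}}^{-1}x$, and let $x^*$ be its unique minimizer subject to $x_J\ge\mathbf 1$. By the optimality conditions, a set $I\subseteq J$ has the properties required of $I_J$ if and only if it is the support of $\Sigma_{J\cup\{1\}}^{-1}x^*$. In that case $x^*=\Sigma_{J\cup\{1\},I}\Sigma_I^{-1}\mathbf 1$. This proves existence and uniqueness, and shows that $x_1^*=\mu$.

Let $\Phi$ be the standard normal distribution function, and put $t=\Phi^{-1}(1-\gamma)$. We may realize $\boldsymbol Z$ as a componentwise increasing transform of $\boldsymbol X$, so that $E_\gamma(J)=\{\boldsymbol X_J>t\mathbf 1\}$ almost surely.

For $\epsilon>0$, the minimum of $Q$ over the closed set $\{x_J\ge\mathbf 1,\ |x_1-\mu|\ge\epsilon\}$ exceeds $Q(x^*)$. The infimum over the open set $\{x_J>\mathbf 1\}$ equals $Q(x^*)$. The Gaussian large deviation principle, with speed $t^2$ and rate $Q/2$, therefore gives
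$$\mathbb P\big(|X_1/t-\mu|\ge\epsilon\mid \boldsymbol X_J>t\mathbf 1\big)\to0 .\tag{C.1}$$
Thus $\chi(J)=0$ if $\mu<1$, and $\chi(J)=1$ if $\mu>1$.

If $\mu=1$, then $I_J$ is also the distinguished positive subset of $J\cup\{1\}$. By [7, Proposition A.3], for $|S|\ge2$,
$$\widehat C_S(u,\dots,u)\sim K_S\,u^{\kappa_S}(-\log u)^{(\kappa_S-|I_S|)/2},\qquad \kappa_S=\mathbf 1^\top\Sigma_{I_S}^{-1}\mathbf 1,$$
with a constant $K_S>0$. As $\mu=1$ forces $|J|\ge2$, we get $\chi(J)=K_{J\cup\{1\}}/K_J>0$.

Finally, by (C.1) the conditional $(1-\gamma_1)$-quantile of $X_1$ is $(\mu+o(1))t$. For a Pareto margin, $\log Z_1$ is a constant multiple of $-\log(1-\Phi(X_1))$. Since $-\log(1-\Phi(st))=(s_+^2+o(1))t^2/2$ locally uniformly in $s$, we obtain $\zeta(J)=\mu_+^2$. ∎

**Proof of Theorem 4.2.** By (1.2), the sign pattern of $\Sigma$ determines each set $I_{J\cup B}$ and whether $\mu_1(I_{J\cup B})<1$. By Proposition 4.1, it therefore determines $F$. There are $2^{2^n}$ functions $F$, so Lemma A.1 gives $2^n\le d(n)^3$.

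For the upper bound, take one network input for each scenario variable. Split these into three blocks of size at most $\lceil n/3\rceil$, and put $L=2^{\lceil n/3\rceil}$. For each block $K$ and each $U\subseteq K$, append a unit with argument
$$1-2|(J\cap K)\triangle U|,$$
where $J$ is the set of present inputs. This argument is odd and is an integer affine function of the input values. The unit has value $\mathbb 1\{J\cap K=U\}$. Pad each group to $L$ units, using units with argument $-1$.

The three groups encode $J$ as a triple, so we can append the units of Lemma A.2 for $F$, extended arbitrarily to unused triples. Add a last unit with argument $1-2F(J)$, which will be the index $1$.

Apply Proposition 2.4 with $q=2$ to the recursion having the same $c_j$ and $w_{jl}$ as this network. Let $B$ consist of $A$ and all units other than the inputs and the last one. The dimension is
$$n+7L+3\le15\cdot2^{n/3}.$$

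Fix $J$, and put $T=(J\cup B)\setminus A$ and $T_+=\{j\in T:p_j>0\}$. By induction, $x_j^{T_+}=p_j$ for every unit $j$. Note also that $x_j^{T_+\cup\{j\}}=x_j^{T_+}$ and that no argument is zero.

Proposition 2.4 now shows that $A\cup T_+$ is positive, and that $\mu_j(A\cup T_+)\ge2$ for $j\in T\setminus T_+$. Hence $I_{J\cup B}=A\cup T_+$. Applied to the last unit, the same proposition gives $\mu_1(I_{J\cup B})\ge2$ if $F(J)=1$, and $\mu_1(I_{J\cup B})\le1/2$ if $F(J)=0$. Proposition 4.1 completes the proof. ∎

**Proof of Theorem 4.3.** Use the reduction from the proof of Theorem 3.1(b). By Theorems 3.4(a) and 2.2, every non-empty $J$ with $1\notin J$ is positive, so $I_J=J$.

If $\varphi$ is satisfiable, let $J$ be the union of $A$ and a smallest proof. Then $|J|<d^a$ and $\mu_1(J)\ge2$. If $\varphi$ is unsatisfiable, no $J$ with $|J|<d-d^b$ contains a proof, so $\mu_1(J)\le1/2$. Proposition 4.1 gives the stated values of $\chi$ and bounds on $\zeta$. ∎
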